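# Shortest paths with uncertain costs and arbitrary OWA weights: how much better than the average?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shortest path problem with $K$ cost scenarios and the Ordered Weighted Averaging (OWA) criterion is considered. The number $K$ is unbounded, and the weights are generated by a fixed quantifier $Q$. A path of minimum average cost is then an $M/m$-approximate solution, where $M$ and $m$ are the extreme values of $Q(x)/x$. We ask for which weights, and by how much, this ratio can be improved. We prove that an improvement by a factor greater than $\mathrm e=2.718\ldots$ is NP-hard for every quantifier, and that the constant $\mathrm e$ is sharp. When $Q(x)/x$ has a unique maximizer, we also determine exactly when some improvement is possible: the maximizer must be positive and must precede every minimizer. The algorithms are randomized. They run in polynomial time on series-parallel networks, where all the negative results already hold, and in quasi-polynomial time on general networks.

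## 1 Introduction

Uncertain arc costs in a network are often described by a finite list of scenarios. A path then has one cost for each scenario, and these costs must be combined before paths can be compared. The OWA operator of Yager [14] sorts the costs from the largest to the smallest and takes their weighted sum. The weights $w_1,\dots,w_K$ describe an attitude towards risk.

Kasperski and Zieliński [10] studied how the complexity of minimizing OWA depends on the weights. They obtained a $w_1K$-approximation algorithm for nonincreasing weights. They also proved that no approximation ratio can be guaranteed for nondecreasing weights or for the median. These two negative results use weight vectors that begin with zeros. Once the largest costs receive positive weight, a very simple algorithm has a finite ratio whatever the order of the weights: average the scenarios and solve the deterministic problem. We call it the *averaging algorithm*.

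This algorithm never looks at the weights, which suggests the following question.

> For which weights can an efficient algorithm guarantee more than averaging does, and how large can the gain be?

The answer is governed by the prefix averages of the weights. In Section 4 we prove that the gain never exceeds the factor $\mathrm e$ unless P = NP, and we give two conditions under which there is no gain at all. In Section 5 we turn to the remaining weights, which are necessarily nonmonotone. We construct an algorithm that beats averaging whenever both conditions fail and the largest prefix average is attained only once. We then show that its gain approaches $\mathrm e$ for suitable weights concentrated near a high quantile.

## 2 Problem formulation

We are given a directed network of size $n$ with nodes $s$ and $t$, and a list of scenarios $\pmb c_1,\dots,\pmb c_K$ of nonnegative rational arc costs. Scenarios may be repeated. This is only a convenience, since an arbitrarily small perturbation makes them distinct. Let $F(X,\pmb c_j)$ be the cost of an $s$–$t$ path or walk $X$ under $\pmb c_j$. We write $Y_X=F(X,\pmb c_J)$, where $J$ is uniform in $[K]=\{1,\dots,K\}$.

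To keep the attitude towards risk fixed while $K$ grows, we generate the weights as in [15]:
$$w_j=Q(j/K)-Q((j-1)/K),\qquad j\in[K].$$
The *quantifier* $Q:[0,1]\to[0,1]$ is nondecreasing, with $Q(0)=0$ and $Q(1)=1$. Throughout the paper, quantifiers are Lipschitz and differentiable at $0$, and the values $Q(j/K)$ are rational and computable in polynomial time.

For a nonnegative random variable $Y$ with finite mean, put
$$\mathrm{owa}(Y)=\int_0^\infty Q(\Pr[Y>y])\,dy .$$
Summation by parts shows that $\mathrm{owa}(Y_X)$ is the usual OWA value of $X$. The problem **Min-Owa Shortest Path** is to minimize it, and $\mathrm{OPT}$ denotes the minimum. A randomized algorithm has ratio $r$ if it returns a path of value at most $r\cdot\mathrm{OPT}$ with probability at least $1/2$.

Define the continuous function
$$q(x)=Q(x)/x,\qquad q(0)=Q'(0),$$
and let $M=\max q$ and $m=\min q$. Thus $q(k/K)$ is $K$ times the average of the first $k$ weights. Since $mx\le Q(x)\le Mx$, we have
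$$m\,\mathbb EY\le \mathrm{owa}(Y)\le M\,\mathbb EY. \tag{1}$$

**Observation 1.** *If $m>0$, then the averaging algorithm has ratio $M/m$.*

The bound is tight. Take two paths, one of cost $1/a$ under a fraction $a$ of the scenarios and one of cost $1/b$ under a fraction $b$, with zero costs otherwise. Their averages are equal, and their OWA values are $q(a)$ and $q(b)$. When $m=0$ we read $M/m$ as $\infty$.

Two conditions on the weights will be important:

- **(A)** $q$ has a minimizer $b$ and a maximizer $a$ with $b\le a$;
- **(B)** $q(0)=M$.

Nondecreasing weights satisfy (A), and nonincreasing weights satisfy (B). For the latter, $M/m$ is the limit of $w_1K$.

We compare distributions by the Wasserstein distance
$$d(Y,Y')=\int_0^\infty\big|\Pr[Y>y]-\Pr[Y'>y]\big|\,dy,$$
which equals the minimum of $\mathbb E|Y-Y'|$ over all couplings. It is convex with respect to mixtures. Convergence in distribution, together with convergence of the means, implies convergence in $d$. Since $Q$ is Lipschitz, $\mathrm{owa}$ is Lipschitz with respect to $d$. Finally, $I_x$ denotes a 0–1 variable with mean $x$, independent of all other variables.

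## 3 Known complexity results

Chassein et al. [5] observed that averaging attains the ratio $w_1K$ of [10] for nonincreasing weights, and they studied partial aggregation of the scenarios. Baak et al. [3] obtained further bounds for such weights through $p$-norms. Jackiewicz et al. [8] proved strong NP-hardness for the mean of any fixed fraction, smaller than one, of the largest costs.

For the maximum criterion, Li, Xu and Zhang [11] gave a quasi-polynomial $O(\log n\log K)$-approximation algorithm. Makarychev, Ovsiankin and Tani [12] treated $p$-norms, and Carlson, Makarychev and Mosenzon [4] proved nearly matching lower bounds. These criteria are convex. For positive nonmonotone weights generated by a fixed quantifier, we know of no earlier constant ratio below $M/m$ and no lower bound comparable with it.

Several of our tools come from this literature. The reduction in Section 4 uses Feige's multi-prover technique [6] and substitutes networks for arcs, as in [4]. The idea of giving the substituted networks independent scenarios appears in [9]. The linear program on a tree in Section 5 and its top-down rounding follow the approach of [11]. Our contribution is the analysis of the whole cost distribution, which nonmonotone weights require, and in particular Lemmas 4 and 6.

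We use the following standard form of the hardness of Label Cover [1, 13]; see also [6].

**Label Cover theorem.** *For every $\delta>0$ there are finite sets $\Sigma,\Sigma'$ and a polynomial algorithm that maps a Boolean formula to a biregular bipartite graph with a function $\pi_{uv}:\Sigma\to\Sigma'$ on each edge $(u,v)$, with the following property. Label the left vertices by $\Sigma$ and the right vertices by $\Sigma'$, and call $(u,v)$ satisfied if $\pi_{uv}$ maps the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a fraction $\delta$ of them.*

## 4 The problem with arbitrary weights

We first find pairs of cost distributions that are hard to tell apart. The lower bounds will follow by evaluating OWA on these pairs.

### 4.1 Hard cost distributions

Let $Y,Y'$ be nonnegative random variables with mean 1. We call the pair $(Y,Y')$ *hard* if, for every $\epsilon>0$, a polynomial algorithm maps a formula to a series-parallel network with scenarios such that:

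- every $s$–$t$ path $X$ has $\mathbb EY_X=1$;
- if the formula is satisfiable, then some $Y_X$ has the distribution of $Y$;
- otherwise $d(Y_X,Y')\le\epsilon$ for every path $X$.

We call $V$ *hard* if $(1,V)$ is hard. A single arc shows that the constant 1 is hard. A $d$-limit of hard variables is also hard.

**Lemma 1.** *Let $Z_1,\dots,Z_k$ be nonnegative rational-valued variables on a finite uniform probability space $\Omega$, with $\sum_i\mathbb EZ_i=1$. Let $V_1,\dots,V_k$ be hard. Then the pair*
$$\Big(\sum_i Z_i,\ \sum_i Z_i'V_i\Big)$$
*is hard, where $Z_i'$ is distributed as $Z_i$ and the $2k$ variables in the second sum are independent.*

*Proof.* Given a formula, build the Label Cover instance with parameter $\delta$. From the same formula, build a network $G_i$ for $V_i$ with accuracy $\epsilon/2$.

For each $i\in[k]$ and each left vertex $u$, form a block $(i,u)$ of parallel copies of $G_i$, one copy for each label in $\Sigma$. Join all blocks in series. A path $X$ selects in block $(i,u)$ a label $A_i(u)$ and a path $X_{i,u}$ of $G_i$.

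There is one scenario for every choice of

- a right vertex $v$ and a sequence $u_1,\dots,u_k$ of its neighbors,
- a function $\omega:\Sigma'\to\Omega$,
- scenarios $\sigma_1,\dots,\sigma_k$ of $G_1,\dots,G_k$.

In block $(i,u_i)$, the copy with label $\alpha$ receives the costs $\sigma_i$ multiplied by $Z_i(\omega(\pi_{u_iv}(\alpha)))$. All other costs are zero. The construction has polynomial size. Writing $\beta_i=\pi_{u_iv}(A_i(u_i))$, the cost of $X$ is
$$\sum_i Z_i(\omega(\beta_i))\,F(X_{i,u_i},\sigma_i). \tag{2}$$
Its mean is 1, even conditionally on $v,u_1,\dots,u_k$.

Suppose that the formula is satisfiable. Use one satisfying labeling for all the $A_i$, and use inner paths of constant cost 1. Then all the $\beta_i$ coincide, so (2) is distributed as $\sum_iZ_i$.

Suppose that it is not satisfiable, and let $i\ne l$. Label the left vertices by $A_i$. Label each right vertex $v$ by $\pi_{uv}(A_l(u))$ for a random neighbor $u$. The expected fraction of satisfied edges equals $\Pr[\beta_i=\beta_l]$, so this probability is at most $\delta$. Hence the $\beta_i$ are pairwise distinct with probability at least $1-k^2\delta/2$.

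Now condition on $v,u_1,\dots,u_k$. If the $\beta_i$ are distinct, the $2k$ factors in (2) are independent. Coupling each inner cost with $V_i$ shows that (2) is within distance $\sum_i\mathbb EZ_i\cdot\epsilon/2=\epsilon/2$ of $\sum_iZ_i'V_i$. If they are not distinct, the distance is at most 2, because both means equal 1. The unconditional distance is thus at most $\epsilon/2+k^2\delta$. Take $\delta=\epsilon/(2k^2)$. ∎

**Lemma 2.** *For every $\rho\ge1$, the variable $H_\rho$ with $\Pr[H_\rho>y]=\rho^{-1}\mathrm e^{-y/\rho}$ for $y\ge0$ is hard.*

*Proof.* Put $V^{(0)}=1$, and let $V^{(h+1)}$ be the sum of two independent copies of $I_{1/2}V^{(h)}$. Every $V^{(h)}$ is hard, by Lemma 1 with $(Z_1,Z_2)$ uniform on $\{(1,0),(0,1)\}$.

The next estimate is the classical one for critical branching processes [2]. Fix $\lambda>0$, let $N\to\infty$, and put $\phi_h=1-\mathbb E\exp(-\lambda V^{(h)}/N)$. Then $\phi_{h+1}=\phi_h-\phi_h^2/4$ and $\phi_h\le\lambda/N$, so
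$$\frac1{\phi_{h+1}}-\frac1{\phi_h}=\frac1{4-\phi_h}=\frac14+O(1/N).$$
Consequently $1/\phi_h=N/\lambda+h/4+O(1)$ for $h=O(N)$.

Let $S_N$ be the average of independent variables $V^{(h_i)}$, $i\in[N]$, where $h_i=\lfloor4(\rho-1)N\rfloor+4i$. It is hard by Lemma 1 with $Z_i=1/N$. Moreover,
$$\mathbb E\,\mathrm e^{-\lambda S_N}=\prod_{i\in[N]}(1-\phi_{h_i})\longrightarrow \exp\Big(-\int_0^1\frac{dx}{1/\lambda+\rho-1+x}\Big)=\frac{1+(\rho-1)\lambda}{1+\rho\lambda}.$$
The limit is the Laplace transform of $H_\rho$. All the means equal 1, so $d(S_N,H_\rho)\to0$. ∎

### 4.2 Lower bounds

Let $\bar q(x)=\frac1x\int_0^xq(z)\,dz$.

**Theorem 1.** *Let $r\ge1$ and $b\in(0,1]$. Suppose that*

1. *$q(a)>r\,q(b)$ for some $a\in[b,1]$, or*
2. *$\bar q(x)>r\,q(b)$ for some $x\in(0,b]$.*

*Then it is NP-hard to approximate Min-Owa Shortest Path within $r$, even on series-parallel networks.*

*Proof.* For rational $p\in(0,1]$, repeating the scenarios and adding zero scenarios replaces every $Y_X$ by $I_pY_X$. Since $\mathrm{owa}$ is Lipschitz, it suffices to find $p$ and a hard pair $(Y,Y')$ with $\mathrm{owa}(I_pY')>r\cdot\mathrm{owa}(I_pY)$. By continuity we may assume that $a$ and $b$ are rational.

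In case 1, let $Y=(a/b)I_{b/a}$. Apply Lemma 1 with $Z_1=\dots=Z_k=Y/k$ and $V_i=1$. Then $Y'$ is the average of $k$ independent copies of $Y$, and it tends to 1 in $d$ as $k\to\infty$. For $p=a$ we get
$$\mathrm{owa}(I_aY)=a\,q(b),\qquad \mathrm{owa}(I_aY')\to Q(a)=a\,q(a).$$
A sufficiently large $k$ gives the required gap.

In case 2, take the pair $(1,H_\rho)$ with $\rho=b/x$, and $p=b$. Then $\mathrm{owa}(I_b)=b\,q(b)$, while
$$\mathrm{owa}(I_bH_\rho)=\int_0^\infty Q(x\mathrm e^{-y/\rho})\,dy=\rho\int_0^xq(z)\,dz=b\,\bar q(x).\qquad∎$$

**Corollary 1.** *For every quantifier, it is NP-hard to approximate Min-Owa Shortest Path within any $r$ with $1\le r<M/(\mathrm em)$. If (A) or (B) holds, the same is true for $1\le r<M/m$.*

*Proof.* Under (A), use case 1 of Theorem 1, moving the minimizer slightly to the right if it is 0. Under (B), use case 2 with $q(b)$ close to $m$, noting that $\bar q(x)\to M$ as $x\to0$.

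If both conditions fail, there are a maximizer $a$ and a minimizer $b$ with $0<a<b$. Since $Q(a)\le Q(b)$, we have $M/m\le b/a$. So there is nothing to prove when $b<\mathrm ea$. Otherwise use case 2 with $x=\mathrm ea$, where
$$\bar q(\mathrm ea)\ge\frac1{\mathrm ea}\int_a^{\mathrm ea}\frac{Q(a)}z\,dz=\frac M{\mathrm e}.\qquad∎$$

Both results carry over to Minimum $s$–$t$ Cut and Minimum Assignment by standard cost-preserving transformations. Exchanging series and parallel compositions turns paths into minimal cuts. For assignments, split every internal node into a tail copy and a head copy joined by a zero-cost edge. The network is acyclic, so perfect matchings correspond to $s$–$t$ paths.

In case 1 the network is a chain of bundles of parallel arcs, whose paths are exactly its spanning trees. Thus under (A) averaging is also optimal for Minimum Spanning Tree.

## 5 The problem with nonmonotone weights

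We now consider quantifiers that satisfy neither (A) nor (B). Averaging performs worst when the optimal path has moderate costs under many scenarios, while the computed path has a single high cost under a few scenarios and zero under the rest. We show that a suitably sampled path cannot have this shape.

### 5.1 A rounding algorithm

For $T\ge0$, let $\mathcal D(T)$ be the smallest class of distributions that

- contains the constants in $[0,T]$,
- is closed under finite mixtures,
- contains the sum of two independent members whenever this sum has mean at most $T$.

Every member has mean at most $T$.

**Lemma 3.** *Given rational $T\ge0$ and $\beta\in\{0,1\}$, one can sample an $s$–$t$ walk $W$ whose cost splits as $Y_W=U+D$, with $U,D\ge0$, so that $U\in\mathcal D(T)$ and*
$$\beta\,\mathbb EY_W+\mathbb ED\le\beta\,\mathbb EY_X+\mathbb E(Y_X-T)_+ \tag{3}$$
*for every path $X$. Here the distributions of $Y_W$, $U$ and $D$ refer to both $W$ and $J$. The running time is $n^{O(\log n)}$ times a polynomial in the input size, and it is polynomial for series-parallel networks.*

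*Proof.* We represent walks by a rooted tree with *choice nodes*, binary *join nodes*, and leaves carrying arcs. A selection contains the root, one child of every selected choice node, and both children of every selected join node. For a series-parallel network, take its decomposition tree, with parallel compositions as choices and series compositions as joins.

For a general network, a choice node $(u,v,i)$ represents the $u$–$v$ walks with at most $2^i$ arcs, and it is present only if such a walk exists. For $i\ge1$ it has one join child for every possible middle vertex $z$. That join has its own copies of $(u,z,i-1)$ and $(z,v,i-1)$ as children. The children of $(u,v,0)$ are the arcs from $u$ to $v$, together with an empty leaf of zero cost if $u=v$. The root is $(s,t,\lceil\log_2n\rceil)$, and the tree has $n^{O(\log n)}$ nodes. In both cases every selection gives a walk, and every path is given by a selection.

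Introduce variables $x_\tau\ge0$ for the nodes, with value 1 at the root. The values of the children of a choice node $\tau$ sum to $x_\tau$. Both children of a join node $\tau$ have value $x_\tau$. For a leaf $\ell$ with cost $c_{\ell j}$ under scenario $j$, introduce a variable $z_{\ell j}$, and require
$$0\le z_{\ell j}\le c_{\ell j}x_\ell,\qquad \sum_{\ell\text{ in the subtree of }\tau}z_{\ell j}\le Tx_\tau\quad\text{for all }\tau,j. \tag{4}$$
Subject to these constraints, minimize
$$\frac1K\sum_{\ell,j}\big((1+\beta)c_{\ell j}x_\ell-z_{\ell j}\big).$$
A path $X$ gives a feasible 0–1 vector $x$, for which we can choose $z$ with $\sum_\ell z_{\ell j}=\min\{F(X,\pmb c_j),T\}$. So the optimum is at most the right-hand side of (3).

Sample a selection from the root down. At a choice node $\tau$, take the child $\tau'$ with probability $x_{\tau'}/x_\tau$. Process the two subtrees of a join independently. Let $U$ be the sum of $z_{\ell J}/x_\ell$ over the selected leaves, and let $D=Y_W-U\ge0$. Node $\tau$ is selected with probability $x_\tau$, so the left-hand side of (3) equals the optimum.

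Fix $J=j$. Given that $\tau$ is selected, the contribution of its subtree to $U$ has mean at most $T$, by (4). This contribution is a constant at a leaf, a mixture at a choice node, and an independent sum at a join node. By induction it belongs to $\mathcal D(T)$. Mixing over $j$ completes the proof. ∎

Deleting the cycles of $W$ gives a path whose OWA value is no larger, so it is enough to analyze the walk. Below, $\mathrm{owa}(Y_W)$ is computed for the sampled walk and is therefore a random variable.

### 5.2 Weights with a unique largest prefix average

We measure how far a variable is from being 0–1 valued by the function
$$g(y)=y\,G(y),\qquad G(y)=\frac{(y-1)^2}{1+y^2},\qquad y\ge0.$$
It vanishes only at 0 and 1, and $0\le g(y)\le y$. From $g(y)=y-2+2/(1+y^2)$ we get $|g'|\le1$ and $|g''|\le4$. The constant in the next lemma does not depend on how many operations were used to build $U$.

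**Lemma 4.** *For every $\theta\in(0,1)$ there is $\eta\in(0,1]$ such that $\mathbb Eg(U)\ge\eta\,\mathbb EU$ for all $U\in\mathcal D(\theta)$.*

*Proof.* We first find $\eta_1,\tau>0$ such that, for all $y,z\ge0$,
$$g(y+z)\ge(1-z/\tau)\,g(y)+(1-y/\theta)\,g(z)+\eta_1yz. \tag{5}$$
Put $\Psi(y,z)=g(y+z)-g(y)-g(z)+y\,g(z)/\theta$. Then (5) says that $\Psi(y,z)+yz\,G(y)/\tau\ge\eta_1yz$. We have
$$\Psi(1,z)\ge z\big(G(1+z)+(1/\theta-1)G(z)\big)\ge3\eta_1z$$
for some $\eta_1>0$, because $G(z)\ge1/5$ for $z\le1/2$ and $G(1+z)\ge1/13$ for $z\ge1/2$.

Since $|\partial\Psi/\partial y|\le(4+1/\theta)z$, there is $\zeta\in(0,1)$ such that $\Psi(y,z)\ge2\eta_1z\ge\eta_1yz$ whenever $|y-1|\le\zeta$. For $|y-1|>\zeta$, the value $G(y)$ is at least some $G_0>0$, and the bound on $g''$ gives $\Psi(y,z)\ge-4yz$. Hence (5) holds with $\tau=G_0/(4+\eta_1)$.

Next we claim that there is $\eta_2>0$ such that
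$$\mathbb Eg(L+R)\ge\eta_2 \tag{6}$$
for all independent $L,R\ge0$ with $\mathbb EL,\mathbb ER\ge\tau$ and $\mathbb E(L+R)\le\theta$. If not, there is a sequence of such pairs along which $\mathbb Eg(L+R)\to0$. Since $g(y)\ge y/2$ for $y\ge4$, this sequence is uniformly integrable. A subsequence converges in distribution to an independent pair $L,R$ that obeys the same bounds on the means and satisfies $L+R\in\{0,1\}$ almost surely.

As $\theta<1$, both $L$ and $R$ vanish with positive probability. By independence, each of them is then 0–1 valued. It follows that $\Pr[L+R=2]\ge\tau^2$, a contradiction. This proves (6).

Now take
$$\eta=\min\Big\{G(\theta),\ \eta_2,\ \frac{\eta_1}{1/\tau+1/\theta}\Big\}$$
and use induction on the construction of $U$. The inequality holds for constants in $[0,\theta]$, because $G$ decreases on $[0,1]$. It is preserved by mixtures. For an independent sum $L+R$ in which both means are at least $\tau$, it follows from (6). Otherwise assume that $\mathbb ER<\tau$. Take expectations in (5). The coefficients $1-\mathbb ER/\tau$ and $1-\mathbb EL/\theta$ are nonnegative, so the induction hypothesis gives
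$$\mathbb Eg(L+R)\ge\eta\,\mathbb E(L+R)+\big(\eta_1-\eta/\tau-\eta/\theta\big)\mathbb EL\,\mathbb ER\ge\eta\,\mathbb E(L+R).\qquad∎$$

The next lemma shows that the upper bound in (1) is nearly attained only by variables that are nearly two-valued.

**Lemma 5.** *Let $a>0$ be the unique maximizer of $q$. For $0<\xi\le a/2$, put $\gamma=\min\{M-q(x):|x-a|\ge\xi\}>0$. Then every $Y\ge0$ with finite mean satisfies*
$$\mathbb Eg(Y)\le|\mathbb EY-a|+\frac{4\xi}a\,\mathbb EY+\frac2\gamma\big(M\,\mathbb EY-\mathrm{owa}(Y)\big).$$

*Proof.* Let $p(y)=\Pr[Y>y]$ and $y_0=\inf\{y\ge0:p(y)<a-\xi\}$. For $y\ne y_0$ we have
$$\big|p(y)-a\,\mathbf 1_{y<y_0}\big|\le\frac{2\xi}a\,p(y)+\frac{Mp(y)-Q(p(y))}\gamma .$$
Indeed, if $|p(y)-a|\le\xi$, then $y<y_0$ and $p(y)\ge a/2$, so the first term on the right suffices. Otherwise the left-hand side is at most $p(y)$, and the second term suffices.

Integrating, we obtain
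$$d_0:=d(Y,y_0I_a)\le\frac{2\xi}a\,\mathbb EY+\frac{M\,\mathbb EY-\mathrm{owa}(Y)}\gamma .$$
Also $d(y_0I_a,I_a)=|ay_0-a|\le d_0+|\mathbb EY-a|$. Since $g$ is 1-Lipschitz and $g(I_a)=0$, we get $\mathbb Eg(Y)\le d(Y,I_a)\le2d_0+|\mathbb EY-a|$. ∎

**Theorem 2.** *Suppose that $q$ has a unique maximizer and that neither (A) nor (B) holds. Then there is $\delta>0$ such that Min-Owa Shortest Path has a randomized algorithm with ratio $M/((1+\delta)m)$. The algorithm is quasi-polynomial in general and polynomial on series-parallel networks.*

*Proof.* The maximizer $a$ is positive and precedes every minimizer. In particular $m\ge Q(a)>0$. Fix rationals $b<b'$ lying strictly between $a$ and the smallest minimizer, and put $\gamma'=\min_{[0,b']}q-m>0$.

The algorithm first computes a path of minimum average cost $\mu$. If $\mu=0$, this path is optimal. Otherwise it also runs Lemma 3 a constant number of times, with $T=\mu/b$ and $\beta=1$, and returns the best path found.

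For the analysis, scale the costs so that $\mu=a$. Then $T=\theta:=a/b<1$. Take $\eta$ from Lemma 4, put $\xi=\eta a/8$, and take $\gamma$ from Lemma 5. These constants are fixed before $\delta$ is chosen, and the $O$-notation below may depend on them.

If $\mathrm{OPT}\ge(1+\delta)ma$, the first path has the required ratio, since its value is at most $Ma$. So assume that the cost $Y^*$ of an optimal path satisfies $\mathrm{owa}(Y^*)<(1+\delta)ma$. By (1),
$$a\le\mathbb EY^*\le(1+\delta)a,\qquad \mathrm{owa}(Y^*)-m\,\mathbb EY^*\le\delta ma.$$
For $y\ge T$ and small $\delta$, Markov's inequality gives $\Pr[Y^*>y]\le(1+\delta)b\le b'$. Therefore
$$\gamma'\,\mathbb E(Y^*-T)_+\le\mathrm{owa}(Y^*)-m\,\mathbb EY^*=O(\delta).$$
Every walk has average cost at least $a$. Hence (3) yields $0\le\mathbb EY_W-a=O(\delta)$ and $\mathbb ED=O(\delta)$. By Lemma 4,
$$\mathbb Eg(Y_W)\ge\mathbb Eg(U)-\mathbb ED\ge\eta a-O(\delta).$$

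Apply Lemma 5 to each fixed walk, and then average over $W$. The absolute value can be dropped, again because every walk has average cost at least $a$. We obtain
$$\eta a\le4\xi+\frac2\gamma\big(Ma-\mathbb E\,\mathrm{owa}(Y_W)\big)+O(\delta).$$
Thus, for sufficiently small $\delta$,
$$\mathbb E\,\mathrm{owa}(Y_W)\le Ma-\frac{\gamma\eta a}4+O(\delta)\le\frac{Ma}{1+2\delta}.$$
By Markov's inequality, one run has value at most $Ma/(1+\delta)$ with probability at least $\delta/(1+2\delta)$. A constant number of runs raises this probability to $1/2$. Since $\mathrm{OPT}\ge ma$, the theorem follows. ∎

Theorem 2 and Corollary 1 give the following classification.

**Corollary 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $q$ have a unique maximizer $a$. On series-parallel networks, a constant ratio below $M/m$ is achievable in randomized polynomial time if and only if $a>0$ and every minimizer of $q$ exceeds $a$.*

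The same classification holds for general networks and quasi-polynomial time, provided that NP has no randomized quasi-polynomial algorithms.

Uniqueness cannot simply be dropped from Theorem 2. Let $Q$ interpolate linearly the points $(0,0)$, $(1/8,0.14)$, $(1/4,0.3)$, $(3/4,0.9)$ and $(1,1)$. The maximizers of $q$ form the interval $[1/4,3/4]$ and the only minimizer is 1, so (A) and (B) both fail. Yet the hard variable $V^{(1)}$ from the proof of Lemma 2 has
$$\mathrm{owa}(V^{(1)})=Q(3/4)+Q(1/4)=1.2=M/m.$$
Averaging is therefore optimal for this quantifier unless P = NP.

### 5.3 Weights close to the $k$th largest cost criterion

It remains to show that the constant $\mathrm e$ in Corollary 1 is sharp. The key fact is that, far in the tail, members of $\mathcal D(1)$ satisfy Markov's inequality with an extra factor $1/\mathrm e$. This is a relative of Yaglom's exponential limit law [2], but it holds uniformly over all ways of branching and mixing.

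**Lemma 6.** *For every $\epsilon>0$ there is $y_\epsilon$ such that, for all $U\in\mathcal D(1)$ and $y\ge y_\epsilon$,*
$$\Pr[U>y]\le\Big(\frac1{\mathrm e}+\epsilon\Big)\frac{\mathbb EU}y .$$

*Proof.* Variables with mean zero can be ignored throughout. Put
$$f_U(\lambda)=\frac{1-\mathbb E\,\mathrm e^{-\lambda U}}{\lambda\,\mathbb EU}\in(0,1].$$
This is the Laplace transform of the probability density $\Pr[U>y]/\mathbb EU$.

Let $\mathcal S$ consist of the finite convex combinations of the functions $1/(1+\sigma\lambda)$ with $\sigma\ge0$. Equivalently, its members have the form $v^{\top}(\mathrm{Id}+\lambda A)^{-1}v$, where $v$ is a unit vector and $A$ is positive semidefinite. Replacing $A$ by $A+kvv^\top$ and using the Sherman–Morrison formula, we see that
$$f\in\mathcal S,\ k\ge0\quad\Longrightarrow\quad \frac f{1+k\lambda f}\in\mathcal S. \tag{7}$$

We claim that for each $U\in\mathcal D(1)$ there is $\tilde f_U\in\mathcal S$ with
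$$|f_U(\lambda)-\tilde f_U(\lambda)|\le\sqrt\lambda\,\big(2-f_U(\lambda)^2\big),\qquad 0<\lambda\le1. \tag{8}$$
We use induction on the construction of $U$. For a constant, $f_U\ge1-\lambda/2$, and we take $\tilde f_U=1$. For a mixture, $f_U$ is a convex combination of the functions of the components, with coefficients independent of $\lambda$. We take the same combination of their approximations, and (8) follows from the concavity of $2-x^2$.

Let $U=L+R$ be an independent sum with mean $\mu\le1$. Put
$$p=\mathbb EL/\mu,\qquad \kappa=\lambda\mu p(1-p),\qquad \Delta=|f_L-f_R|,$$
$$x=pf_L+(1-p)f_R,\qquad \tilde x=p\tilde f_L+(1-p)\tilde f_R.$$
Independence gives $f_U=x-\kappa f_Lf_R$. Define $\tilde f_U=\tilde x/(1+\kappa\tilde x)$, which lies in $\mathcal S$ by (7). The induction hypothesis gives
$$(1+\kappa x)\Big|\tilde f_U-\frac x{1+\kappa x}\Big|\le|\tilde x-x|\le\sqrt\lambda\,\big(2-x^2-p(1-p)\Delta^2\big). \tag{9}$$
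Both $x^2$ and $f_Lf_R$ lie between $xf_L$ and $xf_R$, so $|x^2-f_Lf_R|\le x\Delta$. Hence
$$(1+\kappa x)\Big|f_U-\frac x{1+\kappa x}\Big|\le\kappa x\Delta+\kappa^2x\le\sqrt\lambda\,\big(p(1-p)\Delta^2+\kappa x\big). \tag{10}$$
For the last step, note that $x\le1$ and $\kappa\le\lambda p(1-p)$. The inequality of arithmetic and geometric means then gives $\kappa x\Delta\le\frac12\sqrt\lambda\,(p(1-p)\Delta^2+\kappa x)$, and we also have $\kappa\le\frac12\sqrt\lambda$.

Adding (9) and (10), we get
$$(1+\kappa x)|f_U-\tilde f_U|\le\sqrt\lambda\,(2-x^2+\kappa x)\le\sqrt\lambda\,(2-x^2)(1+\kappa x).$$
Since $0<f_U\le x$, this proves (8).

Now take any $U_i\in\mathcal D(1)$ and $y_i\to\infty$. Consider the nonincreasing probability densities
$$h_i(z)=y_i\Pr[U_i>y_iz]/\mathbb EU_i .$$
We must show that $\limsup h_i(1)\le1/\mathrm e$, and we may assume that $h_i(1)$ converges. The Laplace transform of $h_i$ is $f_{U_i}(\lambda/y_i)$. By (8), for each fixed $\lambda>0$ it differs by $o(1)$ from $\int(1+\sigma\lambda)^{-1}\nu_i(d\sigma)$, where the $\nu_i$ are probability measures independent of $\lambda$.

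Pass to a subsequence along which $\nu_i$ converges weakly to a measure $\nu$ on $[0,\infty]$. By the continuity theorem for Laplace transforms [7, Section XIII.1], the measures $h_i(z)\,dz$ converge vaguely. The limit consists of a possible atom at 0 and the density
$$h(z)=\int_{(0,\infty)}\sigma^{-1}\mathrm e^{-z/\sigma}\,\nu(d\sigma)\le\frac1{\mathrm ez}.$$
For $0<\zeta<1$, the monotonicity of $h_i$ now gives
$$\lim h_i(1)\le\frac1\zeta\int_{1-\zeta}^1h(z)\,dz\le\frac1{\mathrm e(1-\zeta)}.$$
Letting $\zeta\to0$ completes the proof. ∎

**Theorem 3.** *For every $\epsilon'>0$ there is a quantifier with $m=1$ for which Min-Owa Shortest Path has a randomized algorithm with ratio $(1/\mathrm e+\epsilon')M/m$. The algorithm is quasi-polynomial in general and polynomial on series-parallel networks.*

*Proof.* Fix a rational $\epsilon\in(0,1/4)$, put $C=1/\epsilon^2$, and let $a>0$ be a rational that is sufficiently small in terms of $\epsilon$. Let $Q$ interpolate linearly the points
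$$(0,0),\qquad(a,Ca),\qquad((1+\epsilon)a,1),\qquad(1,1).$$
Almost all the weight lies on the costs of ranks between $aK$ and $(1+\epsilon)aK$. We have $m=1$ and $M=1/((1+\epsilon)a)$.

Let $Y^*$ be the cost of an optimal path. Let $T^*$ be the least $y\ge0$ with $\Pr[Y^*>y]\le(1+\epsilon)a$, and put $D^*=\mathbb E(Y^*-T^*)_+$. Since $Q(x)\ge Cx$ for $x\le(1+\epsilon)a$ and $Q(x)=1$ for larger $x$,
$$\mathrm{OPT}\ge T^*+CD^*. \tag{11}$$

The algorithm runs Lemma 3 with $\beta=0$ for polynomially many values of $T$ and returns the best path found. It tries $T=0$ and a geometric sequence with ratio $1+\epsilon$ covering the range from the least positive cost to the sum of all costs. One of these values satisfies $T^*\le T\le(1+\epsilon)T^*$. For that value, $\mathbb EU\le T$ and $\mathbb ED\le D^*$. Put
$$y_1=\frac{(1/\mathrm e+\epsilon)\,T}{(1-2\epsilon)a},\qquad y_2=\frac{D^*}{\epsilon a}.$$
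As $a$ is small, Lemma 6 applied to $U/T$ gives $\Pr[U>y_1]\le(1-2\epsilon)a$. Markov's inequality gives $\Pr[D>y_2]\le\epsilon a$. If $T=0$ or $D^*=0$, the corresponding probability is zero. Thus
$$\Pr[Y_W>y_1+y_2]\le(1-\epsilon)a .$$

Apply Markov's inequality twice more, now over the choice of $W$. The fraction of scenarios in which $W$ costs more than $y_1+y_2$ exceeds $a$ with probability at most $1-\epsilon$. The average cost of $W$ exceeds $2(T+D^*)/\epsilon$ with probability at most $\epsilon/2$. So neither event occurs with probability at least $\epsilon/2$. In that case, because $Q(x)=Cx$ on $[0,a]$,
$$\mathrm{owa}(Y_W)\le y_1+y_2+\frac{2C}\epsilon(T+D^*).$$

By (11), the first term is at most $(1/\mathrm e+O(\epsilon))\mathrm{OPT}/a$, and the second is at most $\epsilon\,\mathrm{OPT}/a$. The third is at most $4\epsilon^{-3}\mathrm{OPT}$, which is below $\epsilon\,\mathrm{OPT}/a$ for small $a$. The ratio is therefore $(1/\mathrm e+O(\epsilon))M$. It remains to choose $\epsilon$ small enough and to repeat each run $O(1/\epsilon)$ times. ∎

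## 6 Summary

We have compared efficient algorithms for Min-Owa Shortest Path with the algorithm that ignores the weights and averages the scenarios. Under the complexity assumptions stated above, the supremum of the possible gain over all quantifiers is exactly $\mathrm e$. When the largest prefix average of the weights is attained only once, its position decides whether there is any gain. Table 1 lists several cases.

**Table 1.** The ratio of averaging for some weight distributions. "Optimal" assumes P ≠ NP.

| Weight distribution | $M/m$ | Status of averaging |
|---|---|---|
| arbitrary | $\max q/\min q$ | optimal up to the factor $\mathrm e$ |
| nonincreasing | $Q'(0)$ | optimal, by (B) |
| nondecreasing | $1/Q'(0)$ | optimal, by (A) |
| Hurwicz type: $\alpha$ spread evenly over the worst fraction $\beta\le1/2$, and $1-\alpha$ over the best fraction $\beta$ | $\dfrac{\max\{\alpha/\beta,1\}}{\min\{\alpha/(1-\beta),1\}}$ | optimal, by (A) or (B) |
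| $2:5:1$ on the worst, middle and best thirds | $7/4$ | optimal, by (A) |
| $3:4:1$ on the same thirds | $21/16$ | improvable (Theorem 2) |
| near a high quantile, as in Section 5.3 | $1/((1+\epsilon)a)$ | improvable by almost $\mathrm e$ (Theorem 3) |

Some questions remain open. We have not classified the quantifiers that have several maximizers and violate both (A) and (B), and we have not found the exact best ratio for each quantifier covered by Theorem 2. We also do not know whether Theorems 2 and 3 hold in polynomial time on general networks.
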